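# Limits of Subadditive Algorithms for PAC Learning with Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karandikar and Vidyasagar showed that a learning algorithm remains PAC with β-mixing inputs if its error is dominated by a subadditive statistic that tends to zero on i.i.d. inputs. We establish two limits of this principle, each valid for all algorithms. First, for every $d$ there is a concept class of VC-dimension at most $3d$ for which no such statistic certifies a distribution-free expected error below $(1/2-o(1))\,d\ln l/l$ from sample size $l$ onwards. Thus the logarithmic loss of consistent algorithms cannot be removed by this method. Second, there is a function family, distribution-free learnable with expected error $5/m$ from $m$ i.i.d. inputs, for which no such statistic exists, even under the uniform distribution. Moreover, suppose two i.i.d. uniform samples of any common size, possibly dependent on each other, are pooled. Then no algorithm that ignores their order learns this family better, in the worst case, than the constant guess $1/2$. The same failure occurs, with error $1/4$, for distribution-free learning of a partial concept class of VC-dimension one.

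## 1 Introduction

Much is now known about probably approximately correct (PAC) learning with i.i.d. inputs. For a concept class of VC-dimension $D$, any consistent algorithm has expected error $O(D\ln m/m)$ after $m$ examples [5], and better algorithms attain $O(D/m)$ [7, 8]. With real-valued functions, multiclass labels or partial concepts, learning may be possible even though some consistent algorithms fail altogether [1, 3, 6].

One would like to carry such results over to dependent inputs without tuning the algorithm to the dependence. Karandikar and Vidyasagar [10] gave a general way to do so. Suppose the error of an algorithm is dominated by a statistic that is *subadditive* when the input sequence is split into arithmetic progressions. If this statistic tends to zero on i.i.d. inputs, then the unmodified algorithm is PAC with uniformly β-mixing inputs. We call the dominating statistic a *certificate*.

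All the applications in [10] concern consistent algorithms, but the principle itself has no such restriction. This raises two questions. Can a better algorithm and certificate deliver the optimal rate for VC classes? Does every learnable problem have *some* algorithm to which the principle applies? We answer both in the negative.

The proofs use inputs obtained by interleaving several i.i.d. samples from one distribution, with arbitrary dependence between the samples. A certificate controls the error on all such inputs, so it is enough to prove lower bounds for them. The results are as follows.

1. For each $d$, we construct a concept class of VC-dimension at most $3d$ on which every algorithm has worst-case error at least $(1/2-o(1))\,d\ln l/l$. The worst case is over all distributions and any number of interleaved samples, each of size at least $l$. Hence, for this class, consistent algorithms have optimal certificates up to a constant factor.
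2. We show that a partial concept class of VC-dimension one has no distribution-free certificate that tends to zero. An algorithm that ignores the order of its inputs has worst-case error at least $1/4$ on just two pooled i.i.d. samples, however large.
3. We construct a function family that is distribution-free learnable in exactly the sense of [10], and for which the same conclusions hold under the uniform distribution, with the largest possible constant $1/2$.

These are lower bounds for the subadditive method and for interleaved samples. They are not minimax bounds for β-mixing inputs. Indeed, Section 4.4 notes that every learnable problem has a single algorithm that is PAC at all β-mixing rates. Earlier work is compared with ours in Section 5.

## 2 Preliminaries

### 2.1 Learning Problems and Certificates

Let $X$ be a standard Borel space. A **task** is a pair $(f,P)$, where $f:X\to[0,1]$ is measurable and $P$ is a probability on $X$. A **learning problem** is a set of tasks. The problem $(\mathcal F,\mathcal P)$ is the set $\mathcal F\times\mathcal P$, and it is *distribution-free* if $\mathcal P$ contains all probabilities.

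An algorithm $A$ maps the examples $(x_j,f(x_j))_{j\le m}$ measurably to a hypothesis $h_m:X\to[0,1]$, whose error is
$$d_P(f,h_m):=\int|f-h_m|\,dP.$$
The algorithm is **proper** if its hypotheses lie in $\mathcal F$, and **symmetric** if they do not depend on the order of the examples. Our lower bounds do not assume properness. They therefore cover randomized algorithms too, since replacing a random hypothesis by its mean cannot increase the expected error.

When $m=kn$, the $k$ subsequences $\mathbf x^{(i)}=(x_i,x_{i+k},\dots,x_{i+(n-1)k})$ are called **strands**.

**Definition 1.** *A **certificate** for $A$ assigns to each task $(f,P)$ measurable maps $\xi_m:X^m\to[0,1]$, $m\ge1$, such that*
$$\xi_{kn}(\mathbf x)\le\frac1k\sum_{i=1}^k\xi_n(\mathbf x^{(i)})\qquad\forall k,n,\mathbf x,\tag{2.1}$$
*and such that, for every stationary input process with marginal $P$,*
$$\Pr\{d_P(f,h_m)>\epsilon\}\le\Pr\{\xi_m>\epsilon\}\qquad\forall m,\epsilon.\tag{2.2}$$
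*The **rate** of the certificate is $a_l:=\sup_{n\ge l}\sup_{(f,P)}\int\xi_n\,dP^n$.*

This asks less than Definitions 3 and 4 of [10]. We allow $\xi_m$ to depend on the task, and we impose nothing when $k$ does not divide $m$. Put $c(l,\epsilon):=\sup_{(f,P)}P^l\{\xi_l>\epsilon\}$. The hypothesis of the meta-theorem, Theorem 2 of [10], is that $c(l,\epsilon)\to0$ for every $\epsilon>0$. This is equivalent to $a_l\to0$.

### 2.2 Interleaved Samples

**Definition 2.** *A random vector of length $kn$ is a **$k$-fold sample** from $P$ if each of its $k$ strands has law $P^n$. The quantity $R_l(A)$ is the supremum of the expected error of $A$ over all tasks $(f,P)$, all $k$, and all $k$-fold samples from $P$ with strand length at least $l$. The quantity $R_l^{(2)}(A)$ is the same supremum with $k=2$ and strand length exactly $l$.*

For symmetric $A$, the number $R^{(2)}_l(A)$ is the worst-case error on the pooled union of two i.i.d. samples of size $l$.

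**Lemma 1.** *If some algorithm has a certificate with rate $a_l$, then some algorithm $\bar A$ satisfies $R_l(\bar A)\le a_l$ for all $l$.*

**Proof:** Let $\bar A$ average the hypotheses produced from the $m$ cyclic shifts of the examples. Extend a given $k$-fold sample periodically, and shift it by an independent uniform amount. The result is stationary with marginal $P$. Its first $m$ terms again form a $k$-fold sample, because the shift only permutes and rotates the strands. By convexity, the expected error of $\bar A$ on the original sample is at most that of the given algorithm on the shifted one. Now integrate (2.2) over $\epsilon$ and apply (2.1). ■

Our constructions first produce strands that are only nearly i.i.d. The next lemma makes them exactly so. Write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

**Lemma 2.** *Let $\mathbf X$ be a random vector of length $kn$ whose strands have laws $\mu_1,\dots,\mu_k$.*

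*(a) On an extension of the probability space there is a $k$-fold sample from $P$ that differs from $\mathbf X$ with probability at most $\sum_i\|\mu_i-P^n\|$.*

*(b) If $0<\tau<1$ and $\tau\mu_i\le P^n$ for all $i$, there is a $k$-fold sample from $P$ whose law is at least $\tau$ times the law of $\mathbf X$.*

**Proof:** For (a), couple each strand maximally with $P^n$. For (b), use $\mathbf X$ with probability $\tau$, and otherwise draw the strands independently from the laws $(P^n-\tau\mu_i)/(1-\tau)$. ■

Finally, let $m=nn'$ with $n,n'$ coprime. We call the $n'$ strands of length $n$ **rows**, and the $n$ strands of length $n'$ **columns**. By the Chinese remainder theorem, each row meets each column exactly once.

## 3 The Best Subadditive Rate for VC Classes

We shall construct a labelled sequence whose rows are nearly i.i.d. for one task, and whose columns are nearly i.i.d. for a conflicting task. The difficulty is to do this with bounded VC-dimension.

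### 3.1 A Concept Class

Fix an integer $N\ge2$ and a prime $q$. Consider polynomials over $\mathbb F_q$ in noncommuting letters $y_1,\dots,y_N$, with the rule that any word containing a repeated letter is zero. This algebra goes back to Milnor's work on link groups [13].

The polynomials with constant term $1$ form a finite group $G$. Let $G_i$ be the subgroup of those not involving $y_i$. The elements $s_i(a):=1+ay_i$, $a\in\mathbb F_q$, form a subgroup $\Sigma_i$. Setting a letter to zero is a homomorphism.

We shall use the following fact. If $w$ is a nonempty word without repetitions, and $u\in G$ involves none of its letters, then
$$a\,wu=a'\,uw,\quad a\ne0\quad\Longrightarrow\quad u=1.\tag{3.1}$$
Indeed, every word of $uw$ ends in the last letter of $w$, while no word of $w(u-1)$ does.

The **points of type $i$** are the pairs $p_i(g):=(i,gG_i)$, $g\in G$. The concepts are the sets
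$$L_i(g):=\{p_i(gs_i(a)):a\in\mathbb F_q\},\qquad C(g):=\bigcup_{i=1}^N\big(L_i(g)\setminus\{p_i(g)\}\big).$$
We call $L_i(g)$ a **line**. It has $q$ points. Multiplying $g$ on the right by an element of $\Sigma_i$ moves $p_i(g)$ along this line, while
$$p_j(gs_i(a))=p_j(g),\qquad j\ne i.\tag{3.2}$$

**Lemma 3.** *This class has VC-dimension at most $3$.*

**Proof:** Left multiplication by $G$ permutes the points and the concepts. So in comparing $g$ with $g'$ we may assume $g=1$.

*Step 1. If $L_i(g)$ and $L_i(g')$ share two points, then $g\Sigma_i=g'\Sigma_i$, and so the lines coincide.* Change $g,g'$ within their cosets so that one common point is $p_i(g)=p_i(g')$. Then we may take $g=1$ and $g'=u\in G_i$. The other common point gives $us_i(a')=s_i(a)u'$ with $a\ne0$ and $u'\in G_i$. Setting $y_i=0$ gives $u'=u$. Hence $a'uy_i=ay_iu$, and $u=1$ by (3.1).

*Step 2. If $C(1)\cap C(g')$ contains points of distinct types $i,j$, then $g'$ involves only $y_i$ and $y_j$.* The two common points give
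$$g'=s_i(a)\,u\,s_i(a')=s_j(b)\,v\,s_j(b'),$$
with $u\in G_i$, $v\in G_j$, and all four scalars nonzero. Let $u_0$ be obtained from $g'$ by setting $y_i=y_j=0$. Setting one letter at a time to zero gives $u=s_j(b)u_0s_j(b')$ and $v=s_i(a)u_0s_i(a')$. Therefore
$$g'=s_i(a)s_j(b)\,u_0\,s_j(b')s_i(a')=s_j(b)s_i(a)\,u_0\,s_i(a')s_j(b').$$
Comparing the words that contain both letters, with $y_i$ before $y_j$, we obtain
$$ab\,y_iy_ju_0+ab'\,y_iu_0y_j=ab'\,y_iu_0y_j+a'b'\,u_0y_iy_j.$$
By (3.1), $u_0=1$, which proves the claim.

*Step 3. Three points that are not all of one type lie in at most one concept.* They lie in no line, so suppose they lie in $C(1)\cap C(g')$. If their types are distinct, Step 2 applied to the three pairs shows that $g'$ involves no letter, so $g'=1$. If the types are $i,i,j$, Step 1 gives $g'\in\Sigma_i\subseteq G_j$. The lines $L_j(1)$ and $L_j(g')$ then share both $p_j(1)$ and the given point of type $j$. By Step 1 again, $g'\in\Sigma_i\cap\Sigma_j=\{1\}$.

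Now suppose four points are shattered. By Step 3 they have a common type $i$. The type-$i$ part of any concept is empty, a line, or a line with one point removed. Since some concept contains all four points, they lie on a line. By Step 1, a concept containing two of them contains at least three. This is a contradiction. ■

Place these classes, for all $(N,q)$, on disjoint domains, and let $\mathcal C$ be their union. A shattered set lies within one concept, so $\mathcal C$ still has VC-dimension at most $3$. Let $\mathcal C_d$ consist of the unions of $d$ concepts, one from each of $d$ disjoint copies of $\mathcal C$. Its domain is countable and its VC-dimension is at most $3d$.

### 3.2 The Lower Bound

We first need an occupancy estimate.

**Lemma 4.** *Let $Q$ be a probability on a finite set. Let $D_1,\dots,D_d$ be disjoint subsets, each consisting of $q\ge2$ points of mass $\rho$, and put $\mu=q(1-\rho)^n$.*

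*(a) With probability at least $1-d/\mu$, a sample from $Q^n$ misses a point of every $D_c$.*

*(b) Choose $t_c\in D_c$ independently and uniformly, and then draw $n$ independent points from $Q$ conditioned to avoid $t_1,\dots,t_d$. The unconditional law of these $n$ points is within $d/\sqrt\mu$ of $Q^n$.*

**Proof:** Let $M_c$ count the missed points of $D_c$. Under $Q^n$ it has mean $\mu$. Its variance is at most $\mu$, since $1-2\rho\le(1-\rho)^2$. Chebyshev's inequality gives (a). The law in (b) has density
$$\frac{\prod_cM_c}{q^d(1-d\rho)^n}\ge\prod_c\frac{M_c}{\mu}$$
with respect to $Q^n$. Its distance from $Q^n$ is therefore at most $\sum_cE(1-M_c/\mu)_+\le d/\sqrt\mu$. ■

**Theorem 1.** *For the distribution-free problem of learning $\mathcal C_d$, every algorithm $A$ satisfies*
$$\liminf_{l\to\infty}\frac{l\,R_l(A)}{\ln l}\ge\frac d2.\tag{3.3}$$
*Consequently, every certificate for every algorithm has $a_l\ge(1/2-o(1))\,d\ln l/l$.*

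**Remarks:**

1. The order is sharp. Every proper consistent algorithm has the certificate $\xi_m=\sup\{d_P(f,g):g\in\mathcal C_d\text{ agrees with }f\text{ on the sample}\}$ from [10]. Its rate is $O(d\ln l/l)$ by [5].
2. An algorithm that is *told* $k$ can run the one-inclusion algorithm [8] on a single strand, with expected error at most $3d/(l+1)$. So the logarithm is the cost of using the same algorithm for all $k$.
3. Theorem 5 of [10] rests on a tail bound of the form $c(l,\epsilon)\le C\,l^{b}e^{-\zeta\epsilon l}$, with $b$ equal to the VC-dimension. Such a bound gives $a_l\le(b\ln l+O(1))/(\zeta l)$. Hence $b\ge\zeta d/2$ for every algorithm and certificate. In particular, no certificate has the tail $Ce^{-\zeta\epsilon l}$ achieved by the optimal i.i.d. learner of [7].

**Proof:** Fix $0<\lambda<1$ and a large integer $n$, and put
$$N=\Big\lceil\frac{n}{d\lambda\ln n}\Big\rceil,\qquad\kappa=n^{-2},\qquad\gamma=\kappa/N.$$
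With $n$ fixed, let $n'\equiv1\pmod n$ tend to infinity. By the prime number theorem we can choose primes $q\sim\gamma n'/(d\lambda\ln n')$. We work in the $d$ copies of the class with parameters $(N,q)$.

*The sample.* Choose $g_1,\dots,g_d\in G$ independently and uniformly, with $g_c$ referring to copy $c$. Let $U$ consist of the $dN$ points $p_i(g_c)$.

Independently, draw a uniform list $\mathbf j$ of $n$ pairs $(c,i)\in[d]\times[N]$, conditioned on the event $\mathcal E$ that for each $c$ some pair $(c,i)$ is absent. Let $i_c$ be the least such $i$. We have $N(1-1/(dN))^n=n^{1-\lambda+o(1)}$, so Lemma 4(a) shows that $\Pr\mathcal E\to1$ as $n\to\infty$. Let $S$ be the list of $n$ points of $U$ indexed by $\mathbf j$, and put
$$t_c=p_{i_c}(g_c),\quad T=\{t_1,\dots,t_d\},\quad C=\bigcup_cC(g_c),\quad L=\bigcup_cL_{i_c}(g_c).$$

Form a sequence of length $nn'$ as follows. Fill each row with an independent uniform rearrangement of $S$. Then, independently and with probability $\gamma$, replace each entry by a uniform point of $L\setminus T$. Label the replaced entries $1$ and the others $0$.

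The list $S$ avoids both $C$ and $L$, and $L\setminus T\subseteq C$. Hence the labels agree with both concepts. On $T$, however, $C$ takes the value $0$ and $L$ takes the value $1$. Let $h$ be the output of $A$, and put
$$\alpha=E\Big[\frac1d\sum_ch(t_c)\Big].$$

*The rows.* Condition on $g_1,\dots,g_d$. Consider the target $C$ and the distribution
$$P=(1-\kappa)\,\mathrm{Unif}(U)+\kappa\,\mathrm{Unif}(C).$$
Since $|C|=dN(q-1)$, each point of $C$ has mass $\gamma/(d(q-1))$. Suppose $\mathbf x\in(U\cup C)^n$ has $r$ entries in $C$. A given row equals $\mathbf x$ with probability at most
$$\frac{(dN)^{-(n-r)}}{\Pr\mathcal E}\Big(\frac{\gamma}{d(q-1)}\Big)^r\le\frac{P^n(\mathbf x)}{\tau_n},\qquad\tau_n:=(1-\kappa)^n\Pr\mathcal E.$$
Also $d_P(C,h)\ge\frac{1-\kappa}{dN}\sum_ch(t_c)$. Applying Lemma 2(b) and averaging over the $g_c$ gives
$$R_n(A)\ge\tau_n(1-\kappa)\,\alpha/N.\tag{3.4}$$

*The columns.* Condition instead on $\mathbf j$ and on the cosets $g_c\Sigma_{i_c}$. These determine $L$ and, by (3.2), also $S$. They leave the points $t_c$ independent and uniform on their lines.

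Consider the target $L$ and the following distribution $Q$. It gives each point of $L$ the mass
$$\rho=\frac{\gamma}{d(q-1+\gamma)}\sim\frac{\lambda\ln n'}{n'},$$
and it spreads its remaining mass according to the empirical distribution $\hat P_S$ of $S$. This choice of $\rho$ ensures that
$$Q(\,\cdot\mid T^c)=(1-\gamma)\hat P_S+\gamma\,\mathrm{Unif}(L\setminus T).$$
A column meets every row once. So, given $T$, its entries are i.i.d. with this conditional law. By Lemma 4(b), the law of each column is within $d/\sqrt{\mu'}$ of $Q^{n'}$, where $\mu'=q(1-\rho)^{n'}=(n')^{1-\lambda+o(1)}$.

By Lemma 2(a), our sequence agrees with an $n$-fold sample from $Q$ except with probability at most $\delta=nd/\sqrt{\mu'}$, which tends to zero as $n'\to\infty$. Moreover, $d_Q(L,h)\ge\rho\sum_c(1-h(t_c))$, and this sum lies in $[0,d]$. Averaging over the conditioning gives
$$R_{n'}(A)\ge d\rho\,(1-\alpha-\delta).\tag{3.5}$$

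*Conclusion.* Eliminating $\alpha$ from (3.4) and (3.5) yields
$$\frac{N\,R_n(A)}{\tau_n(1-\kappa)}+\frac{R_{n'}(A)}{d\rho}\ge1-\delta.$$
Let $\ell$ be the lower limit in (3.3), which we may assume finite. Since $R_l(A)$ is nonincreasing in $l$, the lower limit is the same along $n'\equiv1\pmod n$. Let $n'\to\infty$, and then $n\to\infty$, along subsequences attaining it. We obtain $2\ell/(d\lambda)\ge1$. Letting $\lambda\to1$ proves (3.3), and Lemma 1 gives the statement about certificates. ■

## 4 Learnable Problems with No Vanishing Certificate

### 4.1 Planting a Pattern Between the Strands

In both examples of this section, pairs of examples carry information about the target, but a small fraction of pairs are misleading. We first show that the dependence between strands can place misleading pairs wherever we wish, except inside a strand.

Let $(Z,\pi)$ be a finite probability space of *types*. Let $B$ be a finite set of *marks*, containing $0$ and at least one other element. Put $\Omega=Z\times[K]$ and $\Pi=\pi\times\mathrm{Unif}[K]$. A *marking* of a set assigns a mark to each unordered pair of distinct elements. A **template** is a random pair $(\mathbf z,H)$, where $\mathbf z\in Z^m$ and $H$ is a marking of $[m]$.

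Given $0<\eta\le1/2$, we **plant** the template as follows. Choose distinct $s_1,\dots,s_m\in[K]$ uniformly, and put $\omega_j=(z_j,s_j)$. Define a marking $b$ of $\Omega$ by setting $b(\omega_j,\omega_{j'})=H(j,j')$ and marking all other pairs independently. Each of these other pairs receives $0$ with probability $1-\eta$, and otherwise a uniform nonzero mark.

**Lemma 5.** *Let $m=kn$. Suppose $H$ vanishes on every pair inside a strand, and the types on each strand have law within $\delta$ of $\pi^n$. Then there is a vector $\boldsymbol\omega^*$ which, conditionally on $b$, is a $k$-fold sample from $\Pi$, and which satisfies*
$$\Pr\{\boldsymbol\omega\ne\boldsymbol\omega^*\}\le2k(\delta+m^2\eta)+o(1)\quad\text{as }K\to\infty.$$

**Proof:** Fix a strand $J\subseteq[m]$, and condition on the template and on $s_J$. Let $\nu$ be the law under which all pairs of $\Omega$ are marked independently as above. Let $\nu_J$ be $\nu$ conditioned on zero marks inside $\boldsymbol\omega_J$. Then $\|\nu-\nu_J\|\le m^2\eta$.

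Generate the remaining $s_j$ in two stages. First choose uniformly $K'=\lfloor K/m\rfloor-1$ candidate tuples, with all entries distinct and outside $s_J$. Then select one candidate uniformly.

Given the candidates, let $I_r$ indicate that a marking agrees with $H$ when the $r$-th candidate is used. Under $\nu_J$ these indicators are independent, with a common mean $\varphi\ge(\eta/|B|)^{m^2}$. The law of $b$ has density $\sum_rI_r/(K'\varphi)$ with respect to $\nu_J$. This density has variance at most $1/(K'\varphi)$, which tends to zero.

Thus the conditional law of $b$ is within $m^2\eta+o(1)$ of $\nu$. It follows that the law of $(b,\boldsymbol\omega_J)$ is within $\delta+m^2\eta+o(1)$ of $\nu\otimes\Pi^n$. By the triangle inequality,
$$E\big\|\mathrm{Law}(\boldsymbol\omega_J\mid b)-\Pi^n\big\|\le2(\delta+m^2\eta)+o(1).$$
Now apply Lemma 2(a) conditionally on $b$. ■

Next we describe samples that can be divided into strands in two ways, called *readings*. Suppose each type carries a bit. Call a pair of positions **mixed** if their bits differ. Given a law $\pi'$ on types, we use two designs.

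- **Design I**, for arbitrary algorithms. Take $m=l(l+1)$, with types i.i.d. from $\pi'$. The strands of reading $0$ are the rows, and those of reading $1$ are the columns.
- **Design II**, for symmetric algorithms. Take $m=2l$ and $z_{2j-1}=z_{2j}$, with the $l$ common values i.i.d. from $\pi'$. The strands of reading $0$ are the odd and the even positions. For reading $1$, first exchange positions $2j-1$ and $2j$ whenever their bit is $1$, and then take the odd and the even positions.

In each design and each reading, the types on a strand are i.i.d. from $\pi'$. Moreover, *no mixed pair lies inside a strand in both readings*. In Design II this holds because exactly one member of a mixed pair changes parity.

Put $\chi(j,j')=0$ if $j,j'$ share a strand in reading $0$, and $\chi(j,j')=1$ otherwise. In reading $\sigma\in\{0,1\}$, call a pair **flagged** if it is mixed and $\chi\ne\sigma$. No flagged pair lies inside a strand of that reading. Hence Lemma 5 applies to any template whose nonzero marks lie on flagged pairs. In reading $1$ of Design II we apply it after the exchanges, which do not affect a symmetric algorithm.

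In the next two proofs, $R$ denotes $R_l(A)$ in Design I and $R^{(2)}_l(A)$ in Design II.

### 4.2 Cliques and Independent Sets

Let $X$ be the vertex set of a countable graph that contains every finite graph as an induced subgraph. A task consists of a finite clique $V_1$, a disjoint finite independent set $V_0$, and a probability supported on $V_0\cup V_1$. The target is the indicator of $V_1$.

This is distribution-free learning of a partial concept class in the sense of [1]. The class has VC-dimension one, since an adjacent pair cannot be labelled $00$ and a nonadjacent pair cannot be labelled $11$. With $m$ i.i.d. inputs, the one-inclusion algorithm therefore has expected error at most $1/(m+1)$ [1, 8].

**Theorem 2.** *For this problem and every $l$, each algorithm satisfies $R_l(A)\ge1/4$, and each symmetric algorithm satisfies $R_l^{(2)}(A)\ge1/4$. In particular, every certificate has $a_l\ge1/4$ for all $l$.*

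**Remark:** Give each pair $(V_0,V_1)$ its own new label, to be used outside $V_0\cup V_1$. This produces a class of total functions with countably many labels. It is still learnable under the zero-one loss, since a new label identifies the target. The same lower bounds apply to it.

**Proof:** Take $Z=B=\{0,1\}$, with $\pi'=\pi$ uniform and each type equal to its bit. In reading $\sigma$, plant the template that has mark $1$ exactly on the flagged pairs.

Define a graph on $\Omega$. Points of type $1$ form a clique and points of type $0$ form an independent set. Two points of different types are adjacent if and only if $b+\sigma=1\pmod2$. A mixed pair in the sample has $b=\chi+\sigma$, so it is adjacent if and only if $\chi=1$. Thus the labelled graph on the sample is the same in both readings.

We now hide everything except adjacency. Let $\Gamma$ have vertex set $[2K]\times\mathbb F_2^{2K}$, with $(t,r)$ adjacent to $(t',r')$ when $t\ne t'$ and $r(t')+r'(t)=1$. Regard $\Gamma$ as an induced subgraph of $X$.

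Choose a uniform bijection $\omega\mapsto t_\omega$ from $\Omega$ to $[2K]$. Then choose vectors $r_\omega$ uniformly, subject to $\iota(\omega):=(t_\omega,r_\omega)$ preserving adjacency and nonadjacency. Each constraint involves its own two bits. Hence the law of the images of any list of distinct points depends only on the adjacencies within that list.

The task is given by the images of the two type classes and the distribution $\iota\Pi$. The inputs are $\iota(\omega_j)$. Let $\mathrm{err}_\sigma$ be the expected error in this experiment. Since $\iota$ depends only on $b$ and fresh randomness, Lemma 5 gives
$$\mathrm{err}_\sigma\le R+2m^3\eta+o(1).\tag{4.1}$$

Draw an independent test point $(z,s)$ from $\Pi$. Consider the event that $z=1-\sigma$, that $s\notin\{s_1,\dots,s_m\}$, and that all marks between the test point and the sample are zero. Whatever the template, this event has probability $\frac12(1-m/K)(1-\eta)^m$.

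On this event, in either reading, the test point is adjacent to exactly those sample points that are labelled $1$. So the labelled sample and the test input have the same conditional joint law in both readings. Yet the correct test label is $1$ in reading $0$ and $0$ in reading $1$. Therefore
$$\mathrm{err}_0+\mathrm{err}_1\ge\tfrac12(1-m/K)(1-\eta)^m.$$
Combine this with (4.1), and let $K\to\infty$ and then $\eta\to0$. This gives $R\ge1/4$. Lemma 1 gives the last assertion. ■

### 4.3 A Function Family under the Uniform Distribution

In Theorem 2 the distribution is unknown and varies with the target. The next example has neither feature.

**Theorem 3.** *There is a countable family $\mathcal F$ of step functions from $[0,1)$ to $[0,1]$ with the following properties.*

*(i) A proper algorithm has expected error at most $5/m$ on $m$ i.i.d. inputs, for every target in $\mathcal F$ and every distribution.*

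*(ii) When $P$ is fixed to be Lebesgue measure, each algorithm satisfies $R_l(A)\ge1/2$, and each symmetric algorithm satisfies $R^{(2)}_l(A)\ge1/2$, for every $l$. In particular, every certificate has $a_l\ge1/2$ for all $l$.*

**Remarks:**

1. The constant is optimal, since the hypothesis $h\equiv1/2$ always has error at most $1/2$.
2. The distribution-free results in Section 3.3 of [10] assume finite VC- or P-dimension. Theorem 3 shows that distribution-free learnability alone does not bring a family within the scope of the meta-theorem, whichever algorithm is chosen.

**Proof:** *The family.* A *level* is a triple $(N,p,K)$ with $p\in(0,1)$ rational. Let $Z=\mathbb F_2^N$. Under $\pi$, let the coordinates be independent, each equal to $0$ with probability $p$. Divide $[0,1)$ into intervals indexed by $\Omega=Z\times[K]$, with lengths given by $\Pi$. Write $v\odot z$ for the coordinatewise product and $\langle v,z\rangle\in\{0,1\}$ for its parity.

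Call $v\in\mathbb F_2^N$ and $r:\Omega^2\to\mathbb F_2^N$ *compatible* if the following holds. Whenever $\omega=(z,s)$ and $\omega'=(z',s')$ satisfy $\langle v,z\rangle\ne\langle v,z'\rangle$,
$$r(\omega,\omega')+r(\omega',\omega)\ \text{ differs from }v\text{ in at most one coordinate.}\tag{4.2}$$
Each compatible pair defines a function $f_{v,r}$. Its value on the interval $\omega=(z,s)$ is a code number for the message
$$\big(\text{level},\ v\odot z,\ r(\omega,\cdot)\big).$$
There are countably many messages. We give them distinct code numbers in $[0,1]$, each within $\Delta:=1/|\Omega|$ of the bit $\langle v,z\rangle$.

Let $\mathcal F$ contain these functions, for all levels. To permit proper learning, add countably many step functions with rational breakpoints that are uniformly dense among all such $[0,1]$-valued functions. Choose them one at a time, so that each takes only values used by no other member of $\mathcal F$.

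*Proof of (i).* Process the examples in order, predicting each label before it is read. The first prediction, say $0$, costs at most $1$. The first label reveals the level, or else identifies the target as one of the added functions. In the latter case there is no further loss.

Otherwise, predict the known value on any interval already visited, and predict a bit on new intervals as follows. Use the first bit observed until the other bit occurs. At that moment two messages, together with (4.2), yield a vector $\hat v$ that differs from $v$ in at most one coordinate. Use $\langle\hat v,z\rangle$ from then on. If this is ever wrong, comparing $\hat v\odot z$ with $v\odot z$ reveals $v$, and all later bits can be predicted correctly.

After the first round, then, at most two bits are wrong. Every other new interval costs at most $\Delta$. The total loss on any input sequence is thus at most $3+|\Omega|\Delta=4$.

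For i.i.d. inputs, it follows that the expected errors of the $m$ successive predictors sum to at most $4$. Their average has expected error at most $4/m$. Output a member of $\mathcal F$ within uniform distance $1/m$ of this average.

*Proof of (ii).* Choose $v\in\mathbb F_2^N$ and $i\in[N]$ independently and uniformly, and let $\mathbf e_i$ be the $i$-th unit vector. Let $\pi'$ be $\pi$ conditioned on coordinate $i$ being $0$. Give type $z$ the bit $\langle v,z\rangle$, and draw the types according to Design I or II.

In reading $\sigma$, put $v^\sigma=v+\sigma\mathbf e_i$. Take $B=\{0,\mathbf e_1,\dots,\mathbf e_N\}$, and plant the template with mark $\mathbf e_i$ on the flagged pairs and $0$ elsewhere. Choose $r$ uniformly subject to
$$r(\omega,\omega')+r(\omega',\omega)=v^\sigma+b(\omega,\omega')\quad\text{whenever }\langle v^\sigma,z\rangle\ne\langle v^\sigma,z'\rangle.$$
Then $(v^\sigma,r)$ is compatible. The target is $f_{v^\sigma,r}$, and the $j$-th input is an independent uniform point of the interval $\omega_j$. Let $\mathrm{err}_\sigma$ be the expected error.

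Given $(v,i)$, the labelled sample has the same law in both readings. To see this, note first that $v^\sigma\odot z_j=v\odot z_j$. Next, for a mixed pair in the sample,
$$r(\omega_j,\omega_{j'})+r(\omega_{j'},\omega_j)=v+\chi(j,j')\,\mathbf e_i,$$
whatever $\sigma$ is. Finally, subject to these constraints, the vectors $r(\omega_j,\cdot)$ are uniformly distributed.

The binary functions $\langle v^0,\cdot\rangle$ and $\langle v^1,\cdot\rangle$ differ on a set of measure $1-p$, and each target is uniformly within $\Delta$ of its binary function. The triangle inequality gives
$$\mathrm{err}_0+\mathrm{err}_1\ge1-p-2\Delta.\tag{4.3}$$

It remains to apply Lemma 5. Condition on $v^\sigma$, which is independent of $i$ and the types. The types on a strand of length $n$ have density $M/(Np^n)$ with respect to $\pi^n$, where $M$ counts the coordinates that vanish in all $n$ types. Under $\pi^n$, the variable $M$ is binomial with parameters $N$ and $p^n$. So we may take $\delta=(Np^m)^{-1/2}$.

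The function $r$ depends only on $v^\sigma$, $b$ and fresh randomness. Also, a uniform point of a $\Pi$-distributed interval is uniform on $[0,1)$. Hence
$$\mathrm{err}_\sigma\le R+2m\big((Np^m)^{-1/2}+m^2\eta\big)+o(1).$$
Combine this with (4.3), and let $K\to\infty$, $\eta\to0$, $N\to\infty$ and $p\to0$, in that order. This gives $R\ge1/2$, and Lemma 1 completes the proof. ■

### 4.4 The Examples Remain Learnable with Beta-Mixing Inputs

The following routine hold-out argument shows that the obstruction lies in subadditivity. We use Berbee's coupling [4] in this form. If $\{X_t\}$ is stationary with marginal $P$ and β-mixing coefficients $\beta(\cdot)$, and $Y_j=X_{js}$, then there are variables $Y_j^*$ with law $P$ such that $\Pr\{Y_j\ne Y_j^*\}\le\beta(s)$ and $Y_j^*$ is independent of $(Y_i,Y_i^*)_{i<j}$.

**Proposition 1.** *Suppose an algorithm has worst-case expected error $\epsilon_n\to0$ on $n$ i.i.d. inputs. Then a single algorithm, using no knowledge of the mixing coefficients, is PAC for every uniformly β-mixing family of stationary inputs with the same marginals.*

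**Proof:** Put $s=\lfloor\sqrt{m/2}\rfloor$. For each $n\le s$, run the given algorithm on $Y_1,\dots,Y_n$. Return the candidate with least empirical error on $Y_{s+1},\dots,Y_{2s}$.

By the coupling, the $n$-th candidate has expected error at most $\epsilon_n+n\beta(s)$. The variables $Y^*_{s+1},\dots,Y^*_{2s}$ are i.i.d. and independent of all the candidates. By Hoeffding's maximal inequality, the largest gap between a candidate's empirical and true errors has expectation at most $\beta(s)+\sqrt{\ln(2s)/(2s)}$. Thus, for every $n\le s$, the output has expected error at most
$$\epsilon_n+(n+2)\beta(s)+\sqrt{2\ln(2s)/s}.$$
Let $m\to\infty$ and then $n\to\infty$. ■

## 5 Comparison with Previously Known Results

Splitting dependent data into independent or nearly independent subsamples is a standard source of upper bounds [9, 10, 14, 16]. We know of no earlier lower bound that applies to all subadditive certificates. Examples in which some consistent algorithms are suboptimal or fail, as in [3, 6, 8], do not give one, since they leave open a better choice of algorithm.

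The closest lower bounds concern the *monotone adversary* of Larsen, Pabbaraju and Shetty [11]. This adversary inspects an i.i.d. sample and inserts arbitrary correctly labelled points, after which the data are shuffled. It is shown in [11] that the known optimal learners then lose their guarantees. That paper also asks for the optimal rate, and whether partial and multiclass classes stay learnable. Mehrotra [12] showed that the logarithmic factor is necessary from VC-dimension two onwards. Asilis, Dughmi and Pabbaraju [2] gave learnable multiclass and partial classes that become unlearnable.

Those results do not constrain certificates. Inequality (2.1) gives no useful bound when a constant fraction of the data is arbitrary, and a certified algorithm may use the order of its inputs. In our lower bounds, *every* example belongs to an exactly i.i.d. sample from the test distribution, and the bounds on $R_l$ involve no shuffling.

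In the model of [11], Theorems 2 and 3 show that learnability can be destroyed even when the inserted points are themselves an i.i.d. sample of the same size and from the same distribution as the clean ones. Theorem 1, on the other hand, uses many strands, and it does not improve on the dimension or the number of insertions in [12].

Several ingredients are borrowed. The clique versus independent set problem is due to Yannakakis [15], and its relevance to partial concepts was found in [1]. Encoding information in the fine digits of a real label appears in [3], and labels that identify the target appear in [6]. The hiding of information in pairs is the familiar one-time pad, and Lemma 5 is proved by the usual second-moment method for planted subgraphs.

## 6 Conclusions and Future Directions

We have shown that, for general VC classes, the consistent algorithms studied in [10] already give the best expected-error rate that subadditivity can certify, up to a constant factor. Beyond VC classes, a problem can be learnable at rate $O(1/m)$ and still have no certificate that tends to zero. For algorithms that ignore order, this failure is already visible on two pooled i.i.d. samples.

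Two questions remain. We do not know whether a symmetric algorithm can learn every VC class at rate $O(1/l)$ from two pooled samples of size $l$. We also lack a combinatorial description of the problems that admit a certificate tending to zero. They include all consistently learnable problems by [10], but by Theorem 3 they do not include all learnable ones.

## References

1. N. Alon, S. Hanneke, R. Holzman and S. Moran, "A theory of PAC learnability of partial concept classes," *Proc. IEEE Symp. on Foundations of Computer Science*, 2021.
2. J. Asilis, S. Dughmi and C. Pabbaraju, "When clean data hurts: Learning with monotone corruptions beyond binary classification," preprint, 2026. (Cited from memory; not used in the proofs.)
3. P. L. Bartlett, P. M. Long and R. C. Williamson, "Fat-shattering and the learnability of real-valued functions," *J. Comput. Syst. Sci.*, 52(3), 434-452, 1996.
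4. H. C. P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam, 1979.
5. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, 36(4), 929-965, 1989.
6. A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *Proc. Conf. on Learning Theory*, 287-316, 2014.
7. S. Hanneke, "The optimal sample complexity of PAC learning," *J. Machine Learning Research*, 17(38), 1-15, 2016.
8. D. Haussler, N. Littlestone and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, 115(2), 248-292, 1994.
9. S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures and Algorithms*, 24(3), 234-248, 2004.
10. R. L. Karandikar and M. Vidyasagar, "Probably approximately correct learning with beta-mixing input sequences," manuscript.
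11. K. G. Larsen, C. Pabbaraju and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.
12. A. Mehrotra, "Optimal rates for learning with monotone adversaries," preprint, 2026. (Cited from memory; not used in the proofs.)
13. J. Milnor, "Link groups," *Annals of Math.*, 59, 177-195, 1954.
14. L. Ralaivola, M. Szafranski and G. Stempfel, "Chromatic PAC-Bayes bounds for non-IID data," *J. Machine Learning Research*, 11, 1927-1956, 2010.
15. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, 43(3), 441-466, 1991.
16. B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Prob.*, 22(1), 94-116, 1994.
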